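# A Short Proof of Geometric Ergodicity for the Gibbs Sampler in a Hierarchical Model with t-Distributed Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doss and Hobert (2010) proved geometric ergodicity of a three-block Gibbs sampler for a meta-analysis model with known sampling variances, $t$-distributed random effects, and independent proper normal and gamma priors. We give a short, self-contained proof of their theorem, valid for any number of studies and any finite positive degrees of freedom. It uses the means of two gamma distributions and Jensen's inequality, and needs no drift function and no information about the conditional mean or covariance of the random effects. The proof yields uniform ergodicity with an explicit rate bound. Uniform ergodicity can also be deduced from a recent result of de la Cruz and Humeniy on regression; the contribution here is the simpler argument. That argument applies to any likelihood with a finite positive integral over the random effects, provided each block is sampled exactly.

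*Key words and phrases:* Doeblin condition, Jensen's inequality, meta-analysis, uniform ergodicity

## 1 Introduction

Suppose that $K$ studies report estimates $Y_1,\dots,Y_K$ with known precisions $\gamma_1,\dots,\gamma_K$. A standard way to pool them while allowing for outlying studies is the model

$$\text{given } \theta,\mu,\lambda_\theta,\qquad Y_i \overset{\text{ind}}{\sim} \mathcal N(\theta_i,\gamma_i^{-1}),\quad i=1,\dots,K, \tag{1.1a}$$

$$\text{given } \mu,\lambda_\theta,\qquad \theta_i \overset{\text{iid}}{\sim} t_d(\mu,\lambda_\theta^{-1}),\quad i=1,\dots,K, \tag{1.1b}$$

$$\mu\sim\mathcal N(\mu_0,\lambda_0^{-1}),\qquad \lambda_\theta\sim\text{Gam}(\alpha,\beta),\quad\text{independently}. \tag{1.1c}$$

Here $t_d(\mu,\lambda_\theta^{-1})$ is the $t$ distribution with $d$ degrees of freedom, location $\mu$ and scale $\lambda_\theta^{-1/2}$, and $\text{Gam}(\alpha,\beta)$ has shape $\alpha$ and rate $\beta$.

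Doss and Hobert (2010) explore the posterior with a Gibbs sampler whose blocks are a vector $\lambda$ of latent weights, the precision $\lambda_\theta$, and $\zeta=(\theta_1,\dots,\theta_K,\mu)^T$. Their Theorem 1 says that this chain is geometrically ergodic, which justifies attaching standard errors to their estimates of Bayes factors. Their proof builds on Hobert and Geyer (1998). It obtains the conditional moments of $\zeta$ from a Cholesky factorization and then verifies a drift condition for a function with seven terms; one step takes $K\ge2$. Drift functions are also used by de la Cruz and Humeniy (2026a,b,c) for heavy-tailed mixed models in which the error precision is unknown.

The closest earlier work is Proposition 1 of de la Cruz and Humeniy (2026c). It shows, by minorizing the two-step kernel, that the three-block sampler for linear regression with $t$ errors and independent normal and gamma priors is uniformly ergodic for every design. Although stated for regression, it applies to (1.1) after a rewriting given in Section 5, so we do not claim uniform ergodicity as new. According to the account in their Section 3.4, on which our comparison is based, their proof rests on two facts: the rate in the conditional distribution of the precision is bounded below, and the conditional covariance of the normal block is bounded above.

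We also minorize the two-step kernel and use the first fact, but we dispense with all analysis of the normal block. The idea is to look at the *middle two* of the six draws that make up two iterations. These depend on the past only through the first two draws, which are gamma variables with bounded means, and they determine the distribution of everything that follows. Jensen's inequality then gives the minorization in one display. The general device of bounding a conditional density below and averaging over the preceding draw is familiar; see Choi and Hobert (2013) and Hamura (2024).

Section 2 describes the sampler. Section 3 contains the theorem, its proof and the resulting central limit theorem. Section 4 illustrates the argument on non-normal data, and Section 5 compares it with the regression result.

## 2 The Model and Its Gibbs Sampler

### 2.1 The Augmented Posterior

Throughout, $K\ge1$, the constants $d,\alpha,\beta,\lambda_0,\gamma_1,\dots,\gamma_K$ are finite and positive, and $\mu_0$ and the data $y_1,\dots,y_K$ are real numbers.

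Line (1.1b) results from taking $\lambda_i\overset{\text{iid}}{\sim}\text{Gam}(d/2,d/2)$, independent of $(\mu,\lambda_\theta)$, and then $\theta_i\overset{\text{ind}}{\sim}\mathcal N(\mu,\lambda_\theta^{-1}\lambda_i^{-1})$. Put

$$u_i(\zeta)=(\theta_i-\mu)^2,\qquad H(\lambda,\lambda_\theta,\zeta)=\frac{\lambda_\theta}{2}\sum_{i=1}^K\lambda_i\,u_i(\zeta)\ \ge\ 0 .$$

The conditional density of $\theta$ is proportional to $\lambda_\theta^{K/2}\big(\prod_i\lambda_i^{1/2}\big)e^{-H}$. Absorbing the powers into the gamma priors, we find that the posterior density on $\mathcal X=\mathbb R_+^K\times\mathbb R_+\times\mathbb R^{K+1}$, where $\mathbb R_+=(0,\infty)$, is

$$\pi(\lambda,\lambda_\theta,\zeta)\ \propto\ f(\lambda)\,g(\lambda_\theta)\,\varphi(\zeta)\,e^{-H(\lambda,\lambda_\theta,\zeta)}. \tag{2.1}$$

The first three factors are probability densities:

- $f$ is the density of $K$ independent $\text{Gam}\big((d+1)/2,\,d/2\big)$ variables, each with mean $a=(d+1)/d$.
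- $g$ is the $\text{Gam}(\alpha+K/2,\,\beta)$ density, with mean $b=(K+2\alpha)/(2\beta)$.
- $\varphi$ is the density of independent variables $\theta_i\sim\mathcal N(y_i,\gamma_i^{-1})$ and $\mu\sim\mathcal N(\mu_0,\lambda_0^{-1})$.

Since $0<e^{-H}\le1$, the posterior is proper. We denote the posterior distribution by $\Pi$.

### 2.2 The Three Conditional Distributions

One iteration of the sampler draws $\lambda$, then $\lambda_\theta$, then $\zeta$, each from its conditional distribution given the current values of the other two blocks. Each draw preserves $\Pi$. Let $P^m$ be the $m$-step transition kernel. We need two facts, both immediate from (2.1).

First, given the other blocks, the $\lambda_i$ are independent $\text{Gam}\big((d+1)/2,\ (d+\lambda_\theta u_i(\zeta))/2\big)$ variables, and $\lambda_\theta$ is $\text{Gam}\big(\alpha+K/2,\ \beta+\frac12\sum_i\lambda_iu_i(\zeta)\big)$. These rates are at least $d/2$ and $\beta$ respectively, so

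$$E(\lambda_i\mid\lambda_\theta,\zeta)\le a,\qquad E(\lambda_\theta\mid\lambda,\zeta)\le b. \tag{2.2}$$

Second, the conditional density of $\zeta$ is $\varphi e^{-H}$ divided by $\int\varphi e^{-H}\,d\zeta$, and this integral is at most 1. The same reasoning applies to $\lambda$. Hence

$$\pi(\zeta\mid\lambda,\lambda_\theta)\ge\varphi(\zeta)\,e^{-H(\lambda,\lambda_\theta,\zeta)},\qquad \pi(\lambda\mid\lambda_\theta,\zeta)\ge f(\lambda)\,e^{-H(\lambda,\lambda_\theta,\zeta)}. \tag{2.3}$$

## 3 Geometric Ergodicity and Monte Carlo Error

### 3.1 The Convergence Theorem

Let $\|\cdot\|$ denote the supremum of the absolute value over Borel sets. The chain is *geometrically ergodic* if there are a constant $c\in[0,1)$ and a finite function $M$ such that $\|P^m(x,\cdot)-\Pi\|\le M(x)c^m$ for all $x\in\mathcal X$ and $m\ge1$. It is *uniformly ergodic* if $M$ can be taken constant.

**Theorem 1** *Under the assumptions of Section 2.1, let*

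$$\varepsilon=\exp\Big\{-ab\sum_{i=1}^K\big[(y_i-\mu_0)^2+\gamma_i^{-1}+\lambda_0^{-1}\big]\Big\}\in(0,1).$$

*Then for all $x\in\mathcal X$ and $m\ge1$,*

$$\|P^m(x,\cdot)-\Pi\|\le(1-\varepsilon)^{\lfloor m/2\rfloor}.$$

*In particular, the chain is uniformly ergodic, and hence geometrically ergodic.*

**Proof** Start the chain at any $x$, and write the six draws of the first two iterations, in order, as

$$\lambda',\quad\lambda_\theta',\quad\zeta',\quad\lambda'',\quad\lambda_\theta'',\quad\zeta''.$$

By (2.2), we have $E(\lambda_\theta')\le b$ and $E(\lambda_i'\lambda_\theta')=E[\lambda_i'\,E(\lambda_\theta'\mid\lambda')]\le ab$.

Let $p_x(\zeta,\lambda)$ be the joint density of the middle pair $(\zeta',\lambda'')$, evaluated at a fixed point $(\zeta,\lambda)$. Taking expectations over $(\lambda',\lambda_\theta')$, we apply (2.3), and then Jensen's inequality $E(e^{-W})\ge e^{-E(W)}$ with the two bounds just obtained:

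$$
\begin{aligned}
p_x(\zeta,\lambda)&=E\big[\pi(\zeta\mid\lambda',\lambda_\theta')\,\pi(\lambda\mid\lambda_\theta',\zeta)\big]\\
&\ge\varphi(\zeta)f(\lambda)\,E\exp\Big\{-\frac{\lambda_\theta'}{2}\sum_i(\lambda_i'+\lambda_i)\,u_i(\zeta)\Big\}\\
&\ge\varphi(\zeta)f(\lambda)\exp\Big\{-\frac b2\sum_i(a+\lambda_i)\,u_i(\zeta)\Big\}\ =:\ r(\zeta,\lambda).
\end{aligned}\tag{3.1}
$$

The function $r$ does not depend on $x$, and its integral $\delta$ is positive. To evaluate a lower bound for $\delta$, apply Jensen's inequality under the probability density $\varphi f$:

$$\delta\ \ge\ \exp\Big\{-ab\sum_i\int u_i(\zeta)\,\varphi(\zeta)\,d\zeta\Big\}=\varepsilon. \tag{3.2}$$

The last two draws depend on $x$ and the earlier draws only through $(\zeta',\lambda'')$. Let $Q$ be the distribution that $(\lambda'',\lambda_\theta'',\zeta'')$ would have if $(\zeta',\lambda'')$ had density $r/\delta$. Then (3.1) and (3.2) give

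$$P^2(x,\cdot)\ \ge\ \delta\,Q(\cdot)\ \ge\ \varepsilon\,Q(\cdot)\qquad\text{for all }x\in\mathcal X. \tag{3.3}$$

The rest is Doeblin's classical argument (see Roberts and Rosenthal 2004). By (3.3), $P^2=\varepsilon Q+(1-\varepsilon)S$ for some Markov kernel $S$. Markov kernels do not increase the distance $\|\cdot\|$, so for every probability measure $\nu$,

$$\|\nu P^2-\Pi\|=\|\nu P^2-\Pi P^2\|=(1-\varepsilon)\|\nu S-\Pi S\|\le(1-\varepsilon)\|\nu-\Pi\|.$$

Iterating this $\lfloor m/2\rfloor$ times, starting from $\nu=P^{m-2\lfloor m/2\rfloor}(x,\cdot)$, gives the stated bound. We may therefore take $c=(1-\varepsilon)^{1/2}$ and $M=1/c$. $\square$

### 3.2 A Central Limit Theorem for the Bayes Factor Estimate

Let $x_1,x_2,\dots$ be a uniformly ergodic chain with invariant distribution $\Pi$, and suppose that $\int l^2\,d\Pi<\infty$. Then there is a $\kappa^2\in[0,\infty)$ such that, for any initial distribution,

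$$n^{1/2}\Big(\frac1n\sum_{j=1}^n l(x_j)-\int l\,d\Pi\Big)\xrightarrow{\text{d}}\mathcal N(0,\kappa^2) \tag{3.4}$$

(Cogburn 1972; Jones 2004, Corollary 5). By Theorem 1, this applies to our sampler.

Doss and Hobert (2010) estimate the Bayes factor of $d^*\in(0,\infty]$ against $d$ degrees of freedom by averaging

$$l(x)=\prod_{i=1}^K\frac{t_{d^*}(s_i)}{t_d(s_i)},\qquad s_i=\lambda_\theta^{1/2}(\theta_i-\mu),$$

where $t_d(\cdot)$ is the standard $t$ density and $t_\infty(\cdot)$ is the standard normal density. As they observe, $l$ has posterior moments of all orders. Indeed, $t_{d^*}$ is bounded and $1/t_d$ grows polynomially, so $l$ is bounded by a polynomial in $(\lambda_\theta,\zeta)$, while (2.1) bounds $\pi$ by a multiple of $fg\varphi$. Thus (3.4) holds for their estimate.

## 4 Illustration: Studies With Non-Normal Likelihoods

The form of $\varphi$ entered the proof of Theorem 1 only in (3.2), which serves only to make the constant explicit. This gives the following extension.

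**Corollary 1** *Replace (1.1a) by any likelihood $\ell(\theta)\ge0$ with $0<\int_{\mathbb R^K}\ell(\theta)\,d\theta<\infty$, and replace the prior on $\mu$ by any probability density $q$. Then the sampler that draws $\lambda$, $\lambda_\theta$ and $\zeta$ in turn, each exactly from its conditional distribution, is uniformly ergodic.*

**Proof** Formula (2.1) holds with $\varphi(\zeta)=\ell(\theta)q(\mu)/\int\ell$. Hence (2.2), (2.3) and (3.1) are unchanged, and $0<\delta<1$. Complete the proof of Theorem 1 with $\delta$ in place of $\varepsilon$. $\square$

For example, suppose that study $i$ reports $y_i$ events among $n_i$ subjects, and that $\theta_i$ is the log odds of an event. Then $\ell(\theta)\propto\prod_i e^{y_i\theta_i}(1+e^{\theta_i})^{-n_i}$, which is integrable when $0<y_i<n_i$ for every $i$. The corollary applies, although the conditional distribution of $\zeta$ is no longer normal. It does not cover samplers that replace the exact draw of $\zeta$ by a Metropolis step.

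## 5 Discussion

To see the connection with de la Cruz and Humeniy (2026c), consider a regression with $K$ responses, all equal to zero, and design matrix $(I_K,\,-\mathbf 1)$. Take $\zeta$ as the coefficient vector, with normal prior $\varphi$, and take $\lambda_\theta$ as the error precision and the $\lambda_i$ as the error weights. The posterior is then (2.1), so their Proposition 1 gives uniform ergodicity of the sampler of Section 2.2. Their result also allows other mixing distributions and an unknown tail parameter on a finite grid, which we have not treated. It assumes that $\varphi$ is normal, whereas (3.1) holds for every probability density $\varphi$.

Two iterations are needed in (3.3). If the starting point has $\lambda_\theta=1$ and $|\theta_1-\mu|\to\infty$, then $E(\lambda_1')\to0$. A measure lying below $P(x,\cdot)$ for every $x$ must therefore give zero mass to $\{\lambda_1>t\}$ for every $t>0$, and so it is the zero measure.

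Finally, $\varepsilon$ is extremely small when the priors are diffuse or $K$ is large. Theorem 1 justifies the central limit theorem (3.4), but in those cases it does not give a useful burn-in length.
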